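\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Leb}{\mathsf{Leb}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\kl}[2]{D_{\mathrm{kl}}(#1\,\|\,#2)}
\DeclareMathOperator{\dist}{dist}

\title{How many proximal centers yield a stationary point\\
  of a stochastic convex problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

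\begin{abstract}
  Areces, Duchi, and Sommers showed that, as the sample size $n$ grows, the
  empirical proximal map sends a set of centers of volume at least $c>0$ to
  $\eps$-stationary points of the population objective. Their constant
  depends on the distribution in an unspecified way. We determine the best
  distribution-free constant for $L$-Lipschitz convex losses on $\R^d$. With
  proximal parameter $\lambda$ and $n\gtrsim (Ld/\eps)\log d$, it is the
  volume of a ball of radius $\lambda\eps$ times
  $\exp(-\Theta(Ld^2/(n\eps)))$, up to a factor of two. For
  $n\lesssim Ld/\eps$ it is zero. The threshold is thus linear in $1/\eps$,
  where existing bounds need $n\gtrsim L^2d/\eps^2$. The proof writes the
  population Jacobian as a mixture over $d$-tuples of losses, shows that
  this mixture is spread, and applies a relative entropy form of the spread
  lemma.
\end{abstract}

\section{Introduction}

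Let $\{f_z\}_{z\in\mathcal Z}$ be convex functions on $\R^d$, let
$X\subset\R^d$ be closed and convex with normal cone $N_X$, and set
$F_P=\E_P[f_Z]$. The $\eps$-stationary points of $F_P$ on $X$ form the set
\[
  S_P(\eps)=\{x\in X\mid \dist(0,\partial F_P(x)+N_X(x))\le\eps\}.
\]
We observe $Z_1,\ldots,Z_n$ drawn i.i.d.\ from $P$, with empirical
distribution $P_n$. Fix $\lambda>0$. For a distribution $Q$, the proximal
map with center $u$ is
\[
  J_Q(u)=\mathop{\rm argmin}_{x\in X}
  \Big\{F_Q(x)+\frac1{2\lambda}\norm{x-u}^2\Big\}.
\]
Norms are Euclidean and $\ball$ is the closed unit ball. If $x^\star$
minimizes $F_P$ on $X$, then $J_P$ maps all of $x^\star+\lambda\eps\ball$
into $S_P(\eps)$. We ask how much of this volume remains when $P_n$ replaces
$P$, that is, how large the set of \emph{good centers}
\[
  G_n(\eps)=\{u\in\R^d\mid J_{P_n}(u)\in S_P(\eps)\}
\]
must be. One dimension suggests an answer.

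\begin{example}[Medians]
  Let $f_z(x)=|x-z|$ on $X=\R$ and let $P$ have no atoms. For $\eps<1$, the
  set $S_P(\eps)$ is an interval of $P$-mass $\eps$. Each observation is the
  image under $J_{P_n}$ of an interval of length $2\lambda/n$, so
  $\Leb(G_n(\eps))\ge 2\lambda P_n(S_P(\eps))$. The right side is close to
  $\Leb(\lambda\eps\ball)=2\lambda\eps$ once $n\gg1/\eps$. This happens long
  before the empirical subgradients are accurate to within $\eps$, which
  takes order $1/\eps^2$ observations.
\end{example}

We show that the same holds for arbitrary Lipschitz convex losses on $\R^d$,
with $d/\eps$ in place of $1/\eps$ up to a factor $\log d$, and we find the
exact order of the loss in log-volume.

\subsection{Motivation}

Areces, Duchi, and Sommers~\cite{ADS} study $\eps$-stationarity because, for
quantile losses, it gives coverage guarantees for prediction sets that a
small optimality gap does not. Their main result~\cite[Thm.~1]{ADS} states
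that, with probability tending to one, the good centers within distance
$4\lambda\eps$ of the minimum norm solution have measure at least some
$c>0$. Their estimator draws random centers and validates the resulting
proximal points on a second sample. The constant $c$ therefore sets the
number of centers one must try. It comes from a dimension-theoretic
decomposition of the graph of $\partial F_P$, and, as they explain, that
argument bounds neither $c$ nor the sample size at which it applies.

\subsection{Problem framing and background}

\subsubsection{Operator formulation}

We allow any deterministic maximal monotone operator $B$ in place of $N_X$,
and write
\[
  A_Q(x)=B(x)+\E_Q[\partial f_Z(x)],\qquad J_Q=(I+\lambda A_Q)^{-1},\qquad
  S_P(\eps)=\{x\mid\dist(0,A_P(x))\le\eps\}.
\]
The space $\mathcal Z$ is standard Borel and $(z,x)\mapsto f_z(x)$ is
measurable. For Lipschitz losses, normalized so that $f_z(0)=0$, we have
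$\E_Q[\partial f_Z]=\partial F_Q$~\cite{Bertsekas}. Then $A_Q$ is maximal
monotone, and $J_Q$ and $I-J_Q$ are nonexpansive on $\R^d$~\cite{BC}. In
particular,
\begin{equation}\label{eqn:population}
  0\in A_P(x^\star)\quad\text{implies}\quad
  J_P(x^\star+\lambda\eps\ball)\subset
  S_P(\eps)\cap(x^\star+\lambda\eps\ball).
\end{equation}

\subsubsection{Existing guarantees}

Empirical subdifferentials converge graphically~\cite{DD}, and uniformly
under a Vapnik--Chervonenkis condition~\cite{Ruan}, but uniform convergence
fails for general convex losses~\cite{TR}. The strongest published result we
know without such a condition is the sequel~\cite{ADS2} to~\cite{ADS}. It
shows that randomly tilted, regularized empirical solutions have expected
residual $O(L\sqrt{d/n})$ for monotone operators bounded by $L$. A tilt is a
change of center, so Markov's inequality turns this into a distribution-free
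volume bound once $n\gtrsim L^2d/\eps^2$. The proof shows that empirical and
population subgradients are close at the solution. Such an argument cannot
reach accuracies $\eps\ll L/\sqrt n$, which our results include.

\subsubsection{Sources of the techniques}

As in~\cite{ADS2}, we smooth the problem, change variables, and use that
each term of a Jacobian determinant involves at most $d$ observations.
Similar expansions underlie volume sampling~\cite{DWH}, and counting $d$
active observations is also the source of the $d/\eps$ rate in scenario
optimization~\cite{CC}. The paper~\cite{ADS2} needs upper bounds on
expectations of such integrals. We need a lower bound that holds for most
samples, and for this we turn to the spread lemma of Alweiss, Lovett, Wu,
and Zhang~\cite{ALWZ} and Frankston, Kahn, Narayanan, and Park~\cite{FKNP}.
Rao~\cite{Rao} gives an information-theoretic proof of that lemma. Our
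iterated plant-and-resample coupling, and the observation that it preserves
spreadness, come from the proof by Mossel, Niles-Weed, Sun, and
Zadik~\cite{MNSZ}. We add a relative entropy estimate for the coupling, which
turns existence into volume, and a bound on gradient noise under it.

\subsection{An obstruction for general monotone operators}

The theorem in~\cite{ADS} also allows random monotone operators that are not
subdifferentials. Our bounds are false in that generality, because random
skew-symmetric parts can cancel.

\begin{example}\label{example:rotation}
  Let $X=\varrho\ball\subset\R^2$ and $A_z(x)=z(-x_2,x_1)/\varrho$ for
  $z\in\{-1,1\}$, so that $\norm{A_z}\le1$ on $X$. Take $n\ge8$ even,
  $\eps=n^{-1/2}$, and $\E[Z]=2\eps$. With probability of order $n^{-1/2}$
  the signs sum to zero, and the empirical resolvent is then the projection
  onto $X$. At boundary points $A_P(x)$ is orthogonal to $N_X(x)$, so the
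  residual is $2\eps$. All good centers thus lie in $X$, whose area is
  arbitrarily small. For convex losses and the same $n$ and $\eps$,
  Theorem~\ref{theorem:main} gives failure probability
  $\exp(-\Omega(\sqrt n))$.
\end{example}

\section{The main result}

We first summarize the results for constrained convex minimization. Let
$v_n$ be the supremum of all $v\ge0$ such that
\[
  \P\big(\Leb(G_n(\eps))\ge v\cdot\Leb(\lambda\eps\ball)\big)\ge\tfrac9{10}
\]
for every $X$, every family of $L$-Lipschitz convex losses on $\R^d$, and
every $P$ for which $F_P$ has a minimizer on $X$.
Theorems~\ref{theorem:main} and~\ref{theorem:converse} below give the
following.

\begin{corollary}\label{corollary:sharp}
  There is a numerical constant $C$ such that, for $d\ge3$ and
  $0<\eps\le L/6$,
  \begin{align*}
    v_n=0 &\qquad\text{if } n\le\frac{Ld}{24\eps},\\
    \frac12\exp\Big(-\frac{CLd^2}{n\eps}\Big)\le v_n\le
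    2\exp\Big(-\frac{Ld^2}{224\,n\eps}\Big)
    &\qquad\text{if } n\ge\frac{CLd\log(ed)}{\eps}.
  \end{align*}
\end{corollary}

So a distribution-free constant appears at $n\asymp Ld/\eps$, up to a factor
$\log d$. A constant fraction of the volume of $\lambda\eps\ball$ appears at
$n\asymp Ld^2/\eps$, with no logarithmic gap.

\subsection{The general statement}

The volume bound does not use stationarity. It applies to any convex body of
centers that is not too thin.

\begin{assumption}\label{assumption:main}
  The operator $B$ is maximal monotone on $\R^d$. Each $f_z:\R^d\to\R$ is
  convex and $L(z)$-Lipschitz, where $L(z)\le L$ and
  $\E_P[L(Z)^2]\le\sigma^2$.
\end{assumption}

Throughout, $\delta\in(0,1)$ is a failure probability and
$\tau=\log(e/\delta)$.

\begin{theorem}\label{theorem:main}
  For each $\eta\in(0,1)$ there is $C=C(\eta)<\infty$ with the following
  property. Let Assumption~\ref{assumption:main} hold, let $0<\eps\le L$,
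  and let $U\subset\R^d$ be a compact convex set containing a ball of radius
  $\lambda\eps$. Suppose that
  \[
    n\ge\frac{CLd\log(ed)\,\tau}{\eps},\qquad\text{and set}\qquad
    \Delta=C\Big(\sigma\sqrt{\frac\tau n}+\frac{L(d+\tau)}n\Big).
  \]
  Then with probability at least $1-\delta$,
  \begin{equation}\label{eqn:main}
    \Leb\big(\{u\in U+\lambda\Delta\ball\mid J_{P_n}(u)\in J_P(U)\}\big)
    \ge(1-\eta)\exp\Big(-\frac{CLd^2\tau}{n\eps}\Big)\Leb(U).
  \end{equation}
  On the same event, for every $t\ge0$ and every convex $t$-Lipschitz $h$,
  inequality~\eqref{eqn:main} holds with $(I+\lambda A_{P_n}+\lambda\partial
  h)^{-1}$ in place of $J_{P_n}$ and $\Delta+t$ in place of $\Delta$.
\end{theorem}

Take $U=x^\star+\lambda\eps\ball$ and $\eta=1/4$, and
use~\eqref{eqn:population}. This gives the conclusion
of~\cite[Thm.~1]{ADS} with an explicit constant and sample size.

\begin{corollary}\label{corollary:centered}
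  Let Assumption~\ref{assumption:main} hold, $0\in A_P(x^\star)$, and
  $0<\eps\le L$. There is a numerical constant $C$ such that if
  $n\ge C\tau\,(Ld\log(ed)/\eps+\sigma^2/\eps^2)$, then with probability at
  least $1-\delta$,
  \[
    \Leb\big(G_n(\eps)\cap(x^\star+2\lambda\eps\ball)\big)
    \ge\Leb\big(\tfrac12\lambda\eps\ball\big).
  \]
\end{corollary}

The last sentence of Theorem~\ref{theorem:main} lets us truncate, and so
covers the local moment condition of~\cite{ADS}. The proof of the next
corollary is in Appendix~\ref{sec:proof-moments}.

\begin{corollary}\label{corollary:moments}
  Let $B$ be maximal monotone and $0\in A_P(x^\star)$. Let each $f_z$ be
  convex, and $L(z)$-Lipschitz on $x^\star+b\ball$, and let
  $0<\lambda\eps<b$.
  \begin{enumerate}[label=(\roman*),leftmargin=*]
  \item Suppose $\E[L(Z)^p]\le L_p^p$ for some $p\ge2$, and $\eps\le L_p$.
    There is a numerical constant $C$ such that if
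    \[
      n\ge C\,d\log(ed)\,\tau\Big(\frac{L_p}\eps\Big)^{\frac p{p-1}}
      +\frac{CL_p^2}{\delta\eps^2},
    \]
    then $\Leb(G_n(\eps)\cap(x^\star+4\lambda\eps\ball))\ge
    \Leb(\frac14\lambda\eps\ball)$ with probability at least $1-2\delta$.
  \item If only $\E[L(Z)]<\infty$, then
    $\Leb((x^\star+\lambda\eps\ball)\setminus G_n(\eps))\to0$ in
    probability.
  \end{enumerate}
\end{corollary}

The proof counts only centers whose proximal points lie in
$x^\star+\lambda\eps\ball$, so the extra localizing constraint
in~\cite[Thm.~1]{ADS} has no effect. Part~(ii) answers Question~1
of~\cite{ADS} for convex losses, under a first moment.

We now state the converses, which Appendix~\ref{sec:proof-converse} proves.
The first counts all centers in $\R^d$.

\begin{theorem}\label{theorem:converse}
  Let $d\ge3$, $n\ge1$, $0<\eps\le L/6$, and $\lambda,\zeta>0$. There are
  $L$-Lipschitz convex losses on $X=\R^d$ and a distribution $P$, for which
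  $F_P$ has a unique minimizer, such that with probability at least $1/4$,
  \[
    \frac{\Leb(G_n(\eps))}{\Leb(\lambda\eps\ball)}\le\zeta+
    \begin{cases}
      0 & \text{if } n\le Ld/(24\eps),\\
      2\exp\big(-Ld^2/(224\,n\eps)\big) & \text{otherwise.}
    \end{cases}
  \]
\end{theorem}

The second shows that the term in $1/\eps^2$ is necessary when the centers
must lie near $x^\star$.

\begin{proposition}\label{proposition:location}
  If $1\le n\le L^2/(5000\eps^2)$, there is a problem with $L$-Lipschitz
  linear losses and minimum norm solution $0$ for which
  $G_n(\eps)\cap4\lambda\eps\ball=\emptyset$ with probability at least
  $1/50$.
\end{proposition}

For $\sigma=L$ and small fixed $\delta$, the sample size in
Corollary~\ref{corollary:centered} is therefore optimal up to a factor
$\log d$, and up to a constant when $\eps\le L/(d\log d)$.

\subsection{Proof sketch}

The proof of Theorem~\ref{theorem:main} has four steps.
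\begin{enumerate}[label=(S.\arabic*),leftmargin=*]
\item\label{step:jacobian} For smooth losses, the volume of centers mapped
  into a set is the integral of a Jacobian over that set. The Jacobian is an
  average of nonnegative terms indexed by $d$-tuples of losses. Under $P$
  these terms define a probability law for a point $x\in J_P(U)$ together
  with a tuple $(z_1,\ldots,z_d)$.
\item\label{step:spread} This law is spread: any $t$ entries of the tuple
  have joint density at most $(CL/\eps)^t$ with respect to $P^t$. The reason
  is that extra weight on a few Lipschitz losses can enlarge the image of
  $J_P(U)$ only slightly.
\item\label{step:coupling} We couple such a tuple with an i.i.d.\ sample of
  size about $(Ld/\eps)\log d$ so that the sample contains the tuple. The
  coupling has small relative entropy with respect to the experiment that
  inserts the tuple into the sample.
\item\label{step:volume} The entropy bound implies that the tuples in a
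  typical sample carry enough of the Jacobian integral. We then raise the
  confidence and remove the smoothing.
\end{enumerate}

\section{Algorithms}

Theorem~\ref{theorem:main} gives finite-sample guarantees for the
draw-and-validate scheme of~\cite{ADS}. We use the vector Bernstein
inequality~\cite{Pinelis}: if $\xi_i$ are independent mean-zero vectors with
$\norm{\xi_i}\le2L$ and $\E\norm{\xi_i}^2\le\sigma^2$, then for a numerical
constant $C$ and all $t>0$,
\begin{equation}\label{eqn:bernstein}
  \P\Big(\Big\|\sum_{i=1}^n\xi_i\Big\|>C(\sigma\sqrt{nt}+Lt)\Big)\le2e^{-t}.
\end{equation}

Suppose $A_P$ has a zero $x^\star$ with $\norm{x^\star}\le D$. Take $C$ and
$\Delta$ from Theorem~\ref{theorem:main} with $\eta=1/2$, choose
$\lambda\ge D/\Delta$, and set $\beta=CLd^2\tau/(n\eps)+2d\Delta/\eps$. Draw
$m=\lceil2\tau e^\beta\rceil$ centers $u^{(i)}$ uniformly from
$\lambda(\eps+2\Delta)\ball$. Among the points $J_{P_n}(u^{(i)})$, let
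$\widehat x$ minimize $\dist(0,A_{P'}(\cdot))$, where $P'$ is the empirical
distribution of an independent sample of size $n'$.

\begin{corollary}\label{corollary:algorithm}
  Let Assumption~\ref{assumption:main} hold and let $\eps$ and $n$ be as in
  Theorem~\ref{theorem:main}. If $n'\ge C'(L/\eps)^2(\beta+\tau)$ for a
  large enough numerical constant $C'$, then $\widehat x\in S_P(3\eps)$ with
  probability at least $1-3\delta$.
\end{corollary}
\begin{proof}
  The sampling ball contains $x^\star+\lambda(\eps+\Delta)\ball$. On the
  event~\eqref{eqn:main} for $U=x^\star+\lambda\eps\ball$, each center is
  good with probability at least $e^{-\beta}/2$. Hence some center is good
  except with probability $\delta$.

  Fix a candidate $x$. Write the least norm element of $A_P(x)$ as
  $v=a+\E[g(Z)]$, with $a\in B(x)$ and $g(z)\in\partial f_z(x)$. Then
  $\dist(0,A_{P'}(x))\le\norm v+\norm{\E_{P'}g-\E_Pg}$. If $v\ne0$, let
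  $\ell(z)$ be the minimum of $\langle v/\norm v,\cdot\rangle$ on
  $\partial f_z(x)$. This linear function has minimum $\norm v$ on $A_P(x)$,
  so $\dist(0,A_{P'}(x))\ge\norm v+\E_{P'}\ell-\E_P\ell$.
  By~\eqref{eqn:bernstein} and a union bound, all $m$ residuals are
  estimated to within $\eps$ except with probability $\delta$.
\end{proof}

The proximal problems thus need only $O((Ld/\eps)\log(ed))$ losses for fixed
$\delta$. If one takes $n=n'$, a sample size of order
$(Ld/\eps)\log(ed)+d(L/\eps)^{3/2}+d^{2/3}(L/\eps)^2$ suffices, compared
with $d(L/\eps)^2$ in~\cite{ADS2}. The number of centers can be exponential
in $d$, and we make no claim that this estimator is optimal.

\section{Proof of Theorem~\ref{theorem:main}}

Multiplying $B,f_z,h,L,\sigma,t$, and $\eps$ by $\lambda$, we may take
$\lambda=1$. Until Section~\ref{sec:smoothing} we assume that
$B:\R^d\to\R^d$ is $C^1$, that $h$ is $C^2$, and that the $f_z$ are $C^2$
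with uniformly bounded Hessians. We write $(n)_t=n(n-1)\cdots(n-t+1)$.

\subsection{Step~\ref{step:jacobian}: the Jacobian as a mixture}

Define
\[
  \Phi_z(x)=x+B(x)+\nabla f_z(x),\qquad
  M_z(x)=\nabla\Phi_z(x)=I+\nabla B(x)+\nabla^2f_z(x),
\]
and let $\Phi_Q$ and $M_Q$ be their averages under $Q$. The map $\Phi_Q$ is
strongly monotone, and it is a diffeomorphism of $\R^d$ with inverse $J_Q$.
Let $\mathsf D(M_1,\ldots,M_d)$ be the mixed discriminant, the symmetric
multilinear form on $d\times d$ matrices with
$\mathsf D(M,\ldots,M)=\det M$. Its nonnegativity on positive semidefinite
matrices is classical~\cite{Bapat}. We need a version with one nonsymmetric
matrix.

\begin{lemma}\label{lemma:positive}
  If $M+M^\top\succ0$ and $H_1,\ldots,H_t\succeq0$ are symmetric, then
  $\mathsf D(H_1,\ldots,H_t,M,\ldots,M)\ge0$.
\end{lemma}
\begin{proof}
  By multilinearity, assume $H_i=a_ia_i^\top$, and let $A$ have columns
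  $a_i$. Then $(d)_t$ times the quantity in question is the coefficient of
  $s_1\cdots s_t$ in
  \[
    \det\Big(M+\sum_is_iH_i\Big)
    =\det M\cdot\det\big(I+\mathrm{diag}(s)A^\top M^{-1}A\big),
  \]
  which is $\det M\cdot\det(A^\top M^{-1}A)$. Both matrices have positive
  semidefinite symmetric part. Their real eigenvalues, and hence their
  determinants, are therefore nonnegative.
\end{proof}

Let $K=J_P(U)$ and
\[
  p(x,z_1,\ldots,z_d)=\frac{1\{x\in K\}}{\Leb(U)}\,
  \mathsf D\big(M_{z_1}(x),\ldots,M_{z_d}(x)\big).
\]
Lemma~\ref{lemma:positive} with $M=I+\nabla B(x)$ shows that $p\ge0$. Its
integral against $\Leb\otimes P^d$ is $\int_K\det M_P/\Leb(U)=1$, so $p$ is
a probability density.

Set $K_n=\{x\in K\mid\norm{\nabla F_{P_n}(x)-\nabla F_P(x)}\le\Delta\}$. The
map $\Phi_{P_n}+\nabla h$ sends $K_n$ injectively into $U+(\Delta+t)\ball$,
and the resolvent of $A_{P_n}+\nabla h$ sends the image back into $K$.
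Lemma~\ref{lemma:positive} gives $\det(M_{P_n}+\nabla^2h)\ge\det M_{P_n}$.
Expand $\det M_{P_n}$ multilinearly and drop the terms with a repeated
index. For $n\ge2d$ we have $(n)_d/n^d\ge e^{-d^2/n}$, so the volume in the
theorem is at least
\begin{equation}\label{eqn:u-statistic}
  \int_{K_n}\det M_{P_n}\ge e^{-d^2/n}\,\Leb(U)\,Y_n,\quad\text{where}\quad
  Y_n=\frac1{(n)_d}\sum_{\substack{i_1,\ldots,i_d\\ \text{distinct}}}
  \int_{K_n}p(x,Z_{i_1},\ldots,Z_{i_d})\,dx.
\end{equation}
It remains to bound $Y_n$, which does not depend on $h$, from below.

\subsection{Step~\ref{step:spread}: the mixture is spread}

\begin{lemma}\label{lemma:spread}
  Let $\kappa=3e^2L/\eps$. For each $T\subset[d]$, the marginal density of
  $z_T$ under $p$, with respect to $P^T$, is at most $\kappa^{|T|}$.
\end{lemma}
\begin{proof}
  By symmetry take $T=[t]$. Fix $z_1,\ldots,z_t$, and let $s=\eps/(3Ld)$ and
  $\Psi=\Phi_P+s\sum_{i\le t}\Phi_{z_i}$. For $x\in K$ we have
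  $\Phi_P(x)\in U$ and $\Phi_{z_i}(x)\in U+2L\ball$. Since $U$ is convex,
  \[
    \Psi(K)\subset(1+st)U+2stL\,\ball.
  \]
  As $U$ contains a ball of radius $\eps\le L$, the right side lies in a
  translate of $(1+3stL/\eps)U=(1+t/d)U$. The map $\Psi$ is strongly
  monotone, hence injective. All terms in the multilinear expansion of
  $\det\nabla\Psi$ are nonnegative by Lemma~\ref{lemma:positive}, so
  \[
    e^t\Leb(U)\ge\int_K\det\nabla\Psi
    \ge(d)_t\,s^t\int_K\mathsf D(M_{z_1},\ldots,M_{z_t},M_P,\ldots,M_P).
  \]
  The last integral is $\Leb(U)$ times the marginal density. Now use
  $(d)_t\ge(d!)^{t/d}\ge(d/e)^t$.
\end{proof}

\subsection{Step~\ref{step:coupling}: finding the tuple in the sample}

Let $g(x,z)=\nabla f_z(x)-\nabla F_P(x)$. For each $x$, the vector $g(x,Z)$
has mean zero, norm at most $2L$, and second moment at most $\sigma^2$. For
an array $V\in\mathcal Z^{d\times m}$, let $\xi(x,V)$ be the sum of
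$g(x,\cdot)$ over its entries. For $O\subset[d]$ and $i\in[m]^O$, write
$V[i]=(V_{\ell,i_\ell})_{\ell\in O}$.

\begin{proposition}\label{proposition:coupling}
  Let $m_1,\ldots,m_R\ge4e\kappa$ be integers with sum $m$. There are
  probability measures $\mu$ and $\nu$ on a common space, carrying an array
  $V\in\mathcal Z^{d\times m}$, a point $x\in\R^d$, and an event
  $\mathcal C$, with the following properties.
  \begin{enumerate}[label=(\roman*),leftmargin=*]
  \item Under $\mu$ the entries of $V$ are i.i.d.\ $P$, and
    $\mu(\mathcal C)\ge1-d2^{-R}$.
  \item Under $\nu$ restricted to $\mathcal C$, the pair $(x,V)$ has density
    $w(x,V)=\sum_{i\in[m]^d}\omega(i)\,p(x,V[i])$ with respect to
    $\Leb\otimes P^{d\times m}$, for fixed weights $\omega(i)\ge0$ with sum
    at most one.
  \item $\kl\mu\nu\le4e\kappa d/m_1$.
  \item $\E_\mu\norm{\xi(x,V)}\le\sigma\sqrt{dm}+16Ld$.
  \end{enumerate}
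\end{proposition}

\begin{proof}
  We build $V$ from blocks $V_r\in\mathcal Z^{d\times m_r}$, one per round.
  A \emph{state} after round $r$ consists of a point $x$, a set
  $O\subset[d]$ of \emph{open} rows, a pointer to an entry in row $\ell$ of
  $V_{\le r}$ for each $\ell\notin O$, and values $z\in\mathcal Z^O$. We
  write it as $(\alpha,z)$, where $\alpha$ collects $x$, $O$, and the
  pointers. Densities are with respect to Lebesgue measure for points,
  counting measure for discrete data, and $P$ for each element of
  $\mathcal Z$. We define laws $\mu_r$ and $\nu_r$ of
  $(V_{\le r},\alpha,z)$. Under $\mu_0=\nu_0$ all rows are open and $(x,z)$
  has density $p$. At the end we take $\mu=\mu_R$, $\nu=\nu_R$, and
  $\mathcal C=\{O=\emptyset\}$. Let $\theta_r=e\kappa/m_r\le1/4$.

  \emph{The laws $\nu_r$.} Let $\Pi_r$ be the following Markov kernel. Draw
  $V_r$ with i.i.d.\ entries. Each open row $\ell$ independently stays open
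  with probability $\theta_r$. Otherwise it chooses a uniform entry in row
  $\ell$ of $V_r$, overwrites that entry by $z_\ell$, and points to it. Set
  $\nu_r=\nu_{r-1}\Pi_r$. The final pointers are independent of the initial
  $(x,z)$, and letting $\omega(i)$ be the probability that all rows close
  with pointers $i$ gives (ii).

  \emph{The laws $\mu_r$.} We maintain three properties:
  \begin{enumerate}[label=(\alph*)]
  \item the entries of $V_{\le r}$ are i.i.d.\ $P$;
  \item given $V_{\le r}$, for each $T\subset[d]$ the law of $z_T$
    restricted to $\{T\subset O\}$ is at most $\kappa^{|T|}P^T$;
  \item $\kl{\mu_r}{\nu_r}<\infty$, so that $\mu_r$ has a density.
  \end{enumerate}
  They hold for $r=0$ by Lemma~\ref{lemma:spread}. Suppose they hold for
  $r-1$. Condition on $V_{<r}$, and let $\rho(\alpha,z)$ be the conditional
  density of the state under $\mu_{r-1}$. Consider this experiment.
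  \begin{enumerate}[label=\arabic*.]
  \item Draw $(\alpha,z)\sim\rho$, with open set $O$. Independently draw
    $V_r$ with i.i.d.\ entries, and draw $i$ uniformly from $[m_r]^O$. Let
    $W$ be $V_r$ with the entries at $i$ overwritten by $z$. The triple
    $(\alpha,i,W)$ has density $m_r^{-|O|}\rho(\alpha,W[i])$. Let $N(W)$ be
    the marginal density of $W$.
  \item Draw an independent copy $(\alpha',i')$ from the conditional law of
    $(\alpha,i)$ given $W$. Let $O'$ be its open set and $z'=W[i']$.
  \item Let $T=\{\ell\in O\cap O'\mid i_\ell=i'_\ell\}$. Form the new state
    from $\alpha'$ by pointing each row $\ell\in O'\setminus T$ to entry
    $(\ell,i'_\ell)$ of $V_r$, and leaving the rows in $T$ open with values
    $z_T$.
  \end{enumerate}
  Let $\mu_r$ be the law of $V_{\le r}$ and the new state. Note that
  $z'_T=z_T$, and that $z'_\ell$ is entry $(\ell,i'_\ell)$ of $V_r$ for
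  $\ell\in O'\setminus T$. Note also that
  \begin{equation}\label{eqn:same-law}
    (\alpha',i',W)\ \text{has the same law as}\ (\alpha,i,W),
    \qquad\text{so that}\qquad(\alpha',z')\sim\rho.
  \end{equation}
  Property (a) is immediate. The new open rows and their values are a subset
  of those in $(\alpha,z)$, which is independent of $V_r$ given $V_{<r}$.
  This gives (b).

  \emph{Relative entropy.} The tuple $(\alpha,z,i,\alpha',i',T,V_r)$ has
  density
  \begin{equation}\label{eqn:first-density}
    \rho(\alpha,z)\,m_r^{-|O|}\cdot
    \frac{\rho(\alpha',z')\,m_r^{-|O'|}}{N(W)}
  \end{equation}
  on the set where $T$ is as in step~3. We compare it with a second
  experiment that generates a tuple of the same form. Draw
  $(\alpha',z')\sim\rho$ and apply $\Pi_r$. This yields $V_r$, a set
  $T\subset O'$ of rows that stay open, and positions $i'_\ell$ for
  $\ell\in O'\setminus T$. Put $z_T=z'_T$ and draw the rest of $(\alpha,z)$
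  with density $1\{T\subset O\}\rho(\alpha,z)/\rho_T(z_T)$. Here $\rho_T$ is
  the density of the restricted law in (b), so $\rho_T\le\kappa^{|T|}$, and
  $\rho_T(z_T)>0$ almost surely. Last, draw $i$ uniformly from $[m_r]^O$ and
  put $i'_T=i_T$. On the support of~\eqref{eqn:first-density}, the second
  experiment has density
  \begin{equation}\label{eqn:second-density}
    \rho(\alpha',z')\,\theta_r^{|T|}
    \Big(\frac{1-\theta_r}{m_r}\Big)^{|O'|-|T|}\cdot
    \frac{\rho(\alpha,z)}{\rho_T(z_T)}\,m_r^{-|O|}.
  \end{equation}
  Since $m_r\theta_r=e\kappa$, the ratio of~\eqref{eqn:first-density}
  to~\eqref{eqn:second-density} is
  \[
    \frac{\rho_T(z_T)}{(m_r\theta_r)^{|T|}(1-\theta_r)^{|O'|-|T|}N(W)}
    \le\frac{\exp(2\theta_r|O'|-|T|)}{N(W)}.
  \]
  In the first experiment $\E[\log N(W)]\ge0$, because it is the relative
  entropy of the law of $W$ with respect to $P^{d\times m_r}$. Let
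  $e_r=\E_{\mu_r}|O|$. The function of the tuple that returns $V_r$ and the
  new state yields $\mu_r$ in the first experiment and $\mu_{r-1}\Pi_r$ in
  the second. Averaging over $V_{<r}$ and using the data processing
  inequality,
  \begin{equation}\label{eqn:one-round}
    0\le\kl{\mu_r}{\mu_{r-1}\Pi_r}\le2\theta_re_{r-1}-e_r.
  \end{equation}
  The input of $\Pi_r$ is a function of its output: one reopens the rows
  that point into $V_r$. Under $\mu_r$ this function returns
  $(V_{<r},\alpha',z')$, which has law $\mu_{r-1}$ by~\eqref{eqn:same-law}.
  The chain rule thus gives
  \[
    \kl{\mu_r}{\nu_r}=\kl{\mu_{r-1}}{\nu_{r-1}}+\kl{\mu_r}{\mu_{r-1}\Pi_r},
  \]
  and (c) follows.

  By~\eqref{eqn:one-round}, $e_r\le2\theta_re_{r-1}\le e_{r-1}/2$. Hence
  $e_R\le d2^{-R}$, which proves (i). Summing~\eqref{eqn:one-round} gives
  $\kl\mu\nu\le2\theta_1d+\frac12\sum_{r\ge1}e_r\le2\theta_1d+e_1
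  \le4\theta_1d$, which is (iii).

  \emph{Gradient noise.} In round $r$ of the first experiment, let
  $V^\circ$ be $W$ with the entries at $i'$ replaced by fresh draws from
  $P$. By~\eqref{eqn:same-law}, $V^\circ$ has i.i.d.\ entries and is
  independent of $(V_{<r},\alpha')$. It differs from $V_r$ in at most
  $|O|+|O'|$ entries, and each difference changes $\xi$ by at most $4L$.
  Define
  \[
    a_r=\E_{\mu_r}\Big[\Big(\norm{\xi(x,V_{\le r})}^2
    +\sigma^2d\sum_{s>r}m_s\Big)^{1/2}\Big].
  \]
  Replace $V_r$ by $V^\circ$ and apply Jensen's inequality to the
  expectation over $V^\circ$. This gives $a_r\le a_{r-1}+8Le_{r-1}$. Since
  $a_0=\sigma\sqrt{dm}$ and $\sum_{r\ge0}e_r\le2d$, we obtain (iv).
\end{proof}

\subsection{Step~\ref{step:volume}: from entropy to volume}

Here $C_1,C_2,\ldots$ are large constants depending only on $\eta$, and we
may assume $\eta<1/5$.

\begin{lemma}\label{lemma:one-group}
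  Let $n_0\ge C_1\kappa d\log(ed)$. One can choose the parameters in
  Proposition~\ref{proposition:coupling} with $dm\le n_0$ so that, for an
  i.i.d.\ array $V$, the quantity
  \[
    Y(V)=\int1\big\{\norm{\xi(x,V)}\le C_2(\sigma\sqrt{n_0}+Ld)\big\}\,
    w(x,V)\,dx
  \]
  is at least $\gamma=(1-\eta)\exp(-C_3\kappa d^2/n_0)$ with probability at
  least $1-\eta$.
\end{lemma}
\begin{proof}
  Take $R=\lceil\log_2(4d/\eta^2)\rceil$, $m_1=\lfloor n_0/(2d)\rfloor$, and
  $m_r=\lceil4e\kappa\rceil$ for $r\ge2$. For large $C_1$ these are
  admissible, $dm\le n_0$, and $\kl\mu\nu\le16e\kappa d^2/n_0$. Let
  $\mathcal E$ be the intersection of $\mathcal C$ with the event in the
  indicator. By (i), (iv), and Markov's inequality,
  $\mu(\mathcal E)\ge1-\eta^2/2$ for large $C_2$.

  Suppose $q=\P(Y(V)<\gamma)>\eta$, and let
  $\mathcal A=\mathcal E\cap\{Y(V)<\gamma\}$. By (i) and (ii),
  \[
    \mu(\mathcal A)\ge q-\eta^2/2\ge(1-\eta/2)q,\qquad
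    \nu(\mathcal A)=\E\big[Y(V)1\{Y(V)<\gamma\}\big]\le\gamma q.
  \]
  The ratio $y=\mu(\mathcal A)/\nu(\mathcal A)$ is therefore at least
  $(1+\eta/2)\exp(C_3\kappa d^2/n_0)$. There is $c_\eta>0$ with
  $\log y-1+1/y\ge c_\eta\log y$ for all $y\ge1+\eta/2$. Applying data
  processing to the indicator of $\mathcal A$, and the bound
  $a\log(a/b)\ge a-b$ to the term for its complement,
  \[
    \kl\mu\nu\ge\mu(\mathcal A)\Big(\log y-1+\frac1y\Big)
    \ge\frac{\eta c_\eta}2\cdot\frac{C_3\kappa d^2}{n_0}.
  \]
  For large $C_3$ this contradicts the upper bound.
\end{proof}

Split the sample into $k=\lceil C_4\tau\rceil$ disjoint groups of size
$n_0=\lfloor n/k\rfloor$. The hypothesis on $n$ makes
Lemma~\ref{lemma:one-group} applicable. Fill an array $V^{(j)}$ from group
$j$. By Hoeffding's inequality, at least $(1-2\eta)k$ groups have
$Y(V^{(j)})\ge\gamma$, except with probability
$e^{-2\eta^2k}\le\eta\delta/2$.

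Condition on $V^{(j)}$ and fix $x$. By~\eqref{eqn:bernstein}, the sum of
$g(x,Z_i)$ over the observations outside $V^{(j)}$ has norm greater than
$C_5(\sigma\sqrt{n\tau}+L\tau)$ with probability at most
$\eta^2\delta/(2k)$. By Fubini's theorem and Markov's inequality, the points
$x$ where this happens carry at most a fraction $\eta$ of the integral
$Y(V^{(j)})$, except with probability $\eta\delta/(2k)$. All other points
contributing to $Y(V^{(j)})$ lie in $K_n$, provided the constant in $\Delta$
is large. Thus with probability at least $1-\eta\delta$,
\begin{equation}\label{eqn:groups}
  \overline Y=\frac1k\sum_{j=1}^k\int_{K_n}w(x,V^{(j)})\,dx
  \ge(1-2\eta)(1-\eta)\gamma.
\end{equation}

Now permute the sample. The set $K_n$ is unchanged, and the weights $\omega$
sum to at most one. Hence the average of $\overline Y$ over all $n!$
permutations is at most $Y_n$. By exchangeability and Markov's inequality,
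with probability at least $1-\delta$ the bound~\eqref{eqn:groups} fails for
at most a fraction $\eta$ of the permutations. On this event,
\begin{equation}\label{eqn:final-event}
  Y_n\ge(1-2\eta)(1-\eta)^2\gamma
  \ge(1-5\eta)\exp\big(-C_6\kappa d^2\tau/n\big).
\end{equation}
Substituting in~\eqref{eqn:u-statistic} and replacing $\eta$ by $\eta/5$
proves the theorem in the smooth case. No constant depends on the
smoothness.

\subsection{Removing the smoothness assumption}\label{sec:smoothing}

For $k\in\mathbb N$, the Yosida approximation $B_k=k(I-(I+B/k)^{-1})$ is
monotone and $k$-Lipschitz. It satisfies $B_k(x)\in B(x-B_k(x)/k)$ and
$\norm{B_k(x)}\le\dist(0,B(x))$~\cite[Ch.~23]{BC}. Convolve $B_k$, each
$f_z$, and $h$ with a smooth probability density supported in $k^{-2}\ball$,
and mark the resulting objects with a superscript $k$. They satisfy our
smoothness assumptions with unchanged Lipschitz constants, and
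$\norm{B^k-B_k}\le1/k$ everywhere.

Suppose $u_k=x_k+B^k(x_k)+\nabla F^k(x_k)$ for a Lipschitz convex $F$, and
$(x_k,u_k)\to(x,u)$. Along a subsequence $\nabla F^k(x_k)$ converges. Its
limit lies in $\partial F(x)$, since $F^k\to F$ uniformly. Then $B_k(x_k)$
converges too, and its limit lies in $B(x)$ because $B$ has closed graph.
Therefore
\begin{equation}\label{eqn:limit}
  u\in x+B(x)+\partial F(x).
\end{equation}

With probability at least $1-\delta$, the bound~\eqref{eqn:final-event}
holds for infinitely many $k$. Fix such a sample and any $h$. Let $G^k$ be
the set of centers in the theorem for the $k$th smoothed problem, and $G$
the set for the original problem. Suppose $u\in G^k$ for infinitely many
$k$. For these $k$ there are $v_k\in U$ such that $x_k=J_P^k(v_k)$ satisfies
$u=\Phi_{P_n}^k(x_k)+\nabla h^k(x_k)$. The $x_k$ are bounded, because
$J_P^k$ is nonexpansive and $\Phi_P^k(x_0)$ is bounded in $k$ for any $x_0$
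in the domain of $B$. Pass to a subsequence with $(x_k,v_k)\to(x,v)$ and
apply~\eqref{eqn:limit} to $F_P$ and to $F_{P_n}+h$. This gives
$x=J_P(v)\in J_P(U)$ and $u\in x+A_{P_n}(x)+\partial h(x)$, so $u\in G$.
All $G^k$ lie in the bounded set $U+(\Delta+t)\ball$, and the reverse Fatou
lemma gives $\Leb(G)\ge\limsup_k\Leb(G^k)$. This completes the proof. \qed

\section{Discussion}

The amount of good centers and their location obey different rates. Their
volume is, up to a constant factor, at least that of a ball of radius
$\lambda(\eps-O(Ld/n))$, and Theorem~\ref{theorem:converse} shows that this
deficit occurs. Sampling noise of size $L/\sqrt n$ only displaces them. Two
questions remain.

\begin{question}
  Is $v_n>0$ as soon as $n\ge CLd/\eps$?
\end{question}

The factor $\log d$ is the number of rounds in
Proposition~\ref{proposition:coupling}. A coupon collector example shows
that it is needed for general spread measures, so removing it requires more
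about the density $p$ than Lemma~\ref{lemma:spread} provides.

\begin{question}
  At fixed confidence, do $O((Ld/\eps)\log d)$ observations give a
  distribution-free volume bound for general random monotone operators
  bounded by $L$?
\end{question}

Lemma~\ref{lemma:positive} allows only one nonsymmetric matrix, and
Example~\ref{example:rotation} rules out the dependence on $\delta$ in
Theorem~\ref{theorem:main}. For such operators we do not improve
on~\cite{ADS2}.

\appendix

\section{Proof of Corollary~\ref{corollary:moments}}\label{sec:proof-moments}

Replace $f_z$ by
$x\mapsto\min_{y\in x^\star+b\ball}\{f_z(y)+L(z)\norm{x-y}\}$. This function
is convex and globally $L(z)$-Lipschitz, and it has the same subdifferential
in the interior of $x^\star+b\ball$. All proximal points below lie in that
interior, so the conclusions transfer to the original losses.

Choose $\Lambda\ge\eps$ such that $t=\E[L(Z)1\{L(Z)>\Lambda\}]\le\eps/4$,
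and let $t_n$ be the corresponding empirical mean. Let $A'_P$ and $J'_P$ be
the operator and resolvent for the truncated losses
$f_z1\{L(z)\le\Lambda\}$. Since $0\in A_P(x^\star)$, some
$a\in A'_P(x^\star)$ has $\norm a\le t$. Set
\[
  U=x^\star+\lambda a+\lambda(\eps-2t)\ball\subset x^\star+\lambda\eps\ball.
\]
We have $J'_P(x^\star+\lambda a)=x^\star$. For $u\in U$ and $x=J'_P(u)$,
nonexpansiveness gives $\norm{x-x^\star}\le\lambda\eps<b$ and
$\norm{(u-x)/\lambda-a}\le\eps-2t$. As $(u-x)/\lambda\in A'_P(x)$, restoring
the truncated losses shows that $x\in S_P(\eps)$.

Apply Theorem~\ref{theorem:main} to the truncated losses, with $\Lambda$ in
place of $L$, with $\eps/2$ in place of $\eps$, and with the
$t_n$-Lipschitz function $h=\frac1n\sum_if_{Z_i}1\{L(Z_i)>\Lambda\}$. If
$n\ge2C\Lambda d\log(ed)\tau/\eps$, then with probability at least
$1-\delta$,
\begin{equation}\label{eqn:truncated}
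  \Leb\big(G_n(\eps)\cap(x^\star+\lambda(\eps+\Delta+t_n)\ball)\big)
  \ge(1-\eta)\,e^{-2C\Lambda d^2\tau/(n\eps)}\,
  \Leb\big(\lambda(\eps-2t)\ball\big).
\end{equation}

For (i), take $\eta=1/4$, $\sigma=L_p$, and
$\Lambda=L_p(4L_p/\eps)^{1/(p-1)}$, so that
$t\le L_p^p/\Lambda^{p-1}=\eps/4$. The sample size makes $\Delta\le\eps$ and
makes the factor in front of the last volume at least $2^{-d}$. By
Chebyshev's inequality, $t_n\le2\eps$ with probability at least $1-\delta$.

For (ii), take $\sigma=\Lambda$. The measure of
$(x^\star+\lambda\eps\ball)\setminus G_n(\eps)$ is at most
$\Leb(\lambda(\eps+\Delta+t_n)\ball)$ minus the right side
of~\eqref{eqn:truncated}. As $n\to\infty$, we have $\Delta\to0$ and
$t_n\to t$ almost surely. Finally, $\eta$, $\delta$, and $t$ may be taken
arbitrarily small. \qed

\section{Proofs of the converse results}\label{sec:proof-converse}

\subsection{Proof of Theorem~\ref{theorem:converse}}

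In the construction, a fraction of order $\eps/L$ of the losses supplies the
curvature near the minimizer. A loss that supplies curvature in one
coordinate is switched off in all later coordinates. The population barely
notices this, but the sample runs short of losses.

By scaling take $L=2$, so that $\eps\le1/3$. Let $N=\lceil3n\eps\rceil\le
n$ and $m=\lceil d/2\rceil$. Let $Z=(\beta,\theta)$ have independent
components, with $\beta$ Bernoulli of mean $N/n\ge3\eps$ and $\theta$
uniform on $[0,1]$.

\paragraph{The losses.}
Let $w=1/(8d)$. Choose a smooth convex $\psi$ with
$\psi'(y)=\mathrm{sign}(y)$ for $|y|\ge w$. Choose a smooth
$\chi:\R\to[0,1]$ that vanishes on $[-w,w]$ and equals one outside
$[-2w,2w]$. Put $\varphi(y)=\dist(y,[-1,2])^3$ and
$q_j(s,\theta)=\prod_{i<j}\chi(s_i-\theta)$. For small
$\gamma,\varrho\in(0,1/2)$, use coordinates $x_j=\varrho^js_j$ on the box
$s\in[-2,3]^d$, and define
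\[
  f^0_z(x)=\sum_{j=1}^d\varrho^j\Big(\varphi(s_j)+\gamma s_j^2
  +\frac\beta{\sqrt d}\,q_j(s,\theta)\psi(s_j-\theta)\Big).
\]
Consider the Hessian in $s$ as a quadratic form in $v$. Since
$q_j\psi''\ge0$, the last term of the $j$th summand contributes at least
\[
  -M\varrho^j\big(\norm{v_{<j}}^2+\norm{v_{<j}}\,|v_j|\big)
  \ge-\varrho^j\big(\gamma v_j^2+M'\norm{v_{<j}}^2\big),
\]
where $M$ depends only on $d,\psi,\chi$, and $M'=M+M^2/(4\gamma)$. Also
$\sum_j\varrho^j\norm{v_{<j}}^2\le2\varrho\sum_j\varrho^jv_j^2$. The whole
form is thus at least $(\gamma-2\varrho M')\sum_j\varrho^jv_j^2$. We take
$\varrho\le\min\{\gamma,\gamma/(4M')\}$, so that $f^0_z$ is strictly convex
on the box. The loss is the $2$-Lipschitz convex function
$f_z(x)=\min_y\{f^0_z(y)+2\norm{x-y}\}$, the minimum being over the box. It
agrees with $f^0_z$ wherever $\norm{\nabla f^0_z}\le2$.

Below, $o(1)$ refers to $\gamma\to0$ with $d,n,\eps,\lambda$ fixed. As
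functions of $s$, the gradients $\nabla_xf^0_z$ converge in $C^1$, uniformly
in $z$, to the map $\Gamma_z$ with coordinates
\[
  \Gamma_{z,j}(s)=\varphi'(s_j)
  +\frac\beta{\sqrt d}\,q_j(s,\theta)\psi'(s_j-\theta).
\]
Let $\Gamma_P$ and $\Gamma_{P_n}$ be its averages.

\paragraph{The stationary points.}
If $s_j\notin[-1,2]$, the two terms of $\Gamma_{z,j}$ have the same sign.
Since $\E[q_j]\ge1-4wd=1/2$,
\begin{equation}\label{eqn:outside}
  |\Gamma_{P,j}(s)|\ge|\varphi'(s_j)|+\frac{3\eps}{2\sqrt d}
  \qquad\text{whenever }s_j\notin[-1,2].
\end{equation}
For $\norm v\le\eps$, let $x_v$ minimize $\E[f^0_Z]-\langle v,\cdot\rangle$
over the box. It lies in the interior, because the outward partial
derivative of $\E[f_Z^0]$ on each face is at least $3-o(1)$. Its
$s$-coordinates therefore lie in
\[
  E=\{s\in[-2,3]^d\mid\norm{\Gamma_P(s)}\le\eps'\},\qquad\eps'=\eps+o(1).
\]
On $E$, inequality~\eqref{eqn:outside} gives
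$\sup_z\norm{\nabla f^0_z}\le1+\eps'+o(1)<2$. So $F_P=\E[f^0_Z]$ near $x_v$,
and by strict convexity there, $x_v$ is the unique minimizer of
$F_P-\langle v,\cdot\rangle$ on $\R^d$. Hence
$S_P(\eps)=\{x_v\mid\norm v\le\eps\}$, and $G_n(\eps)$ is the image of this
set under $x\mapsto x+\lambda\nabla F_{P_n}(x)$. The area formula in the
coordinates $s$ gives, uniformly over samples,
\begin{equation}\label{eqn:area}
  \Leb(G_n(\eps))\le\lambda^d\int_E\det\nabla\Gamma_{P_n}(s)\,ds+o(1).
\end{equation}

\paragraph{The expected Jacobian.}
The matrix $\nabla\Gamma_z$ is triangular with diagonal entries
$\varphi''(s_j)+\beta a_j(s,\theta)$, where
$a_j=d^{-1/2}q_j\psi''(s_j-\theta)\ge0$. If $a_i(s,\theta)\ne0$, then
$|s_i-\theta|\le w$, so $a_j(s,\theta)=0$ for all $j>i$. When we expand the
product of the diagonal entries of $\nabla\Gamma_{P_n}$, every term that
uses an observation twice thus vanishes. With $k=\sum_i\beta_i$,
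\[
  \E[\det\nabla\Gamma_{P_n}(s)\mid k]
  =\sum_{I\subset[d]}\frac{(k)_{|I|}}{N^{|I|}}\,t_I(s),\qquad
  t_I(s)=\prod_{j\in I}\frac Nn\E[a_j(s,\theta)]
  \prod_{j\notin I}\varphi''(s_j),
\]
while $\det\nabla\Gamma_P=\sum_It_I$. Once $\eps'\le1.05\eps$,
inequality~\eqref{eqn:outside} shows that each $s\in E$ has fewer than $d/2$
coordinates outside $[-1,2]$. So $t_I(s)=0$ on $E$ unless $|I|\ge m$. For
$k\le N$ it follows that
\[
  \E[\det\nabla\Gamma_{P_n}(s)\mid k]\le\pi\det\nabla\Gamma_P(s)
  \quad\text{on }E,\qquad\text{where}\quad\pi=\frac{(N)_m}{N^m}.
\]
The function $\Gamma_{P,j}$ depends only on $s_1,\ldots,s_j$ and is
nondecreasing in $s_j$. Substituting one variable at a time, from $j=d$ down
to $j=1$, gives $\int_E\det\nabla\Gamma_P\le\Leb(\eps'\ball)$.
By~\eqref{eqn:area}, for small enough $\gamma$,
\[
  \E[\Leb(G_n(\eps))\mid k\le N]\le(\pi+\zeta/2)\,\Leb(\lambda\eps\ball).
\]
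A binomial variable with integer mean has that mean as a median~\cite{KB},
so $\P(k\le N)\ge1/2$. By Markov's inequality, the ratio in the theorem is
at most $2\pi+\zeta$ with probability at least $1/4$.

It remains to bound $\pi$. In the original units $N=\lceil6n\eps/L\rceil$,
and $m-1\ge d/4$ for $d\ge3$. If $n\le Ld/(24\eps)$, then $N\le m-1$ and
$\pi=0$. Otherwise $6n\eps/L>3/4$, so $N\le14n\eps/L$ and
\[
  \pi\le\exp\Big(-\frac{m(m-1)}{2N}\Big)\le\exp\Big(-\frac{d^2}{16N}\Big)
  \le\exp\Big(-\frac{Ld^2}{224\,n\eps}\Big).
\]
This proves the theorem. \qed

\subsection{Proof of Proposition~\ref{proposition:location}}

Take $L=1$, $X=[0,1]^d$, and $f_z(x)=zx_1$, where $Z\in\{-1,1\}$ has mean
$2\eps$. The residual is at least $2\eps$ unless $x_1=0$. The first
coordinate of $J_{P_n}(u)$ is zero only if $u_1\le\lambda\overline Z_n$,
where $\overline Z_n$ is the sample mean. So no center in
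$4\lambda\eps\ball$ is good when $\overline Z_n<-4\eps$.

For unbiased signs, the Paley--Zygmund inequality applied to
$\overline Z_n^2$ gives $\P(\overline Z_n\le-(2n)^{-1/2})\ge1/24$. By
Pinsker's inequality, the bias changes this probability by at most
$\eps\sqrt{2n}\le1/50$. Since $(2n)^{-1/2}\ge50\eps$ and
$1/24-1/50>1/50$, the claim follows. \qed

\end{document}
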